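\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent{\bf #1:}}{\hfill$\Box$\par\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\g}{\mathbf{g}}
\newcommand{\PNE}{\mathit{PNE}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{Games on Random Social Networks:\\ A Square-Root Law for Goyal's Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Goyal asked whether the local public goods game always has an equilibrium in which better connected players earn more. Kakhbod and Teneketzis showed that it does not. We prove that a distributional form of the property holds in \emph{every} pure equilibrium on almost every network with prescribed degrees. We assume that the $n$ degrees are at most $\sqrt n/(\log n)^2$ and that their mean $d$ is within a constant factor of their harmonic mean. If two large groups of players, defined by degree, are $C\sqrt d$ links apart, then the payoffs of the better connected group stochastically dominate those of the other, up to an error that vanishes as $C$ grows. This holds simultaneously for all games whose common payoff function increases with the sum of the neighbors' actions and, when $d\le(\log n)^{3/2}$, for all anonymous games with positive externalities. For these classes the order $\sqrt d$ is optimal. Goyal's exact property, in contrast, fails on almost every network in which the degrees have bounded second moment and two degrees above one have positive limiting frequency.
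\end{abstract}

\section{Introduction-Motivation}

Whether connections pay is a basic question about games on networks. For the local public goods game of Bramoull\'e and Kranton (2007), Goyal (2007, p.~39) asked whether every network has a pure equilibrium in which payoffs increase with degree. Kakhbod and Teneketzis (2010) found trees that have none, and left open which networks have one.

The literature has two main ways of obtaining predictions in spite of such examples. Galeotti, Goyal, Jackson, Vega-Redondo and Yariv (2010) let each player know her own degree but not the network. When neighbors' degrees are independent, her neighbors' actions look to her like independent draws, and under positive externalities her expected payoff increases with degree; Feri and Pin (2020) extend this approach. Parise and Ozdaglar (2023) and Neuman and Tuschmann (2026) keep complete information and approximate equilibria on large networks, under contraction conditions that make the equilibrium unique. Neither approach covers Goyal's setting, where the network is known and there can be exponentially many equilibria.

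This paper keeps complete information and selects no equilibrium, but takes the network to be typical for its degrees. Under the conditions of Section~\ref{model}, we show that position in the network is worth at most $O(\sqrt d)$ links in distribution, where $d$ is the mean degree. More precisely, in every action profile, and up to a small average error, the players of degree $k$ face neighborhoods that lie stochastically between independent samples of sizes $k-C\sqrt d$ and $k+C\sqrt d$. The monotonicity that Galeotti et al.\ derive from incomplete information therefore holds approximately under complete information, across degree gaps of order $\sqrt d$, in all pure equilibria. No continuity, concavity or uniqueness is assumed. We also show that no smaller order suffices for this class of games.

Counting colorings of a random graph in order to control all of them is a known method; see Backhausz and Szegedy (2018), and Bordenave and Caputo (2015) for related large deviations. A direct count does not suffice here, because actions are real numbers and even two colors can visibly distort the neighborhoods. We combine the count with bracketing and chaining, two ideas from empirical process theory (van der Vaart and Wellner (1996)). The few players with the highest actions are recorded finely, the others coarsely, and $O(\sqrt d)$ extra links pay for the information lost.

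Section~\ref{model} gives the model, the problem and the results. Section~\ref{prelim} collects the tools, and Section~\ref{positive} proves the positive results. Section~\ref{examples} contains two examples that mark their limits. Section~\ref{conclusion} discusses what remains open.

\section{The Model and Goyal's Problem}
\label{model}

\textbf{Networks.} The players $1,\dots,n$ are the nodes of a simple undirected graph $\g$. Player $i$ has the set of neighbors $N_i(\g)$ and the degree $d_i=|N_i(\g)|\ge1$. Put $M=\sum_id_i$ and $d=M/n$, and let $p_k$ be the share of players of degree $k$. We fix a feasible degree sequence for each $n$ and draw $\g$ uniformly among the graphs with these degrees. A property holds on \emph{almost every network} if its probability tends to $1$ as $n\to\infty$. The mean $d$ may be bounded or grow with $n$. The positive results assume, for a constant $R\ge1$, that
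\begin{equation}\label{A}
\max_i d_i\le\frac{\sqrt n}{(\log n)^2}\qquad\text{and}\qquad\frac1n\sum_i\frac d{d_i}\le R. \tag{A}
\end{equation}
The second condition holds if all degrees are at least $d/R$. Heavy tails are allowed. We call the degree sequence \emph{sparse} if $d\le(\log n)^{3/2}$.

\medskip\noindent
\textbf{Games.} A \emph{list} is a sequence $x=(x^1\ge x^2\ge\cdots)$ of nonnegative numbers, finitely many of them nonzero. Lists are ordered coordinatewise, and $\Sigma x$ is the sum of the entries. For a profile $s\in\mathbb R_+^n$, let $x_i(s)$ be the list of the actions of $i$'s neighbors, padded with zeros. An \emph{anonymous game with positive externalities} has an action set $\mathbf S\subseteq\mathbb R_+$ and payoffs
\[
\Pi_i(s|\g)=u(s_i,x_i(s)),
\]
where $u$ is nondecreasing in the list. As in Galeotti et al.\ (2010), a neighbor who chooses $0$ is equivalent to no neighbor. The game is \emph{additive} if $u$ depends on $x$ only through $\Sigma x$. It is \emph{admissible} if it is additive or the degree sequence is sparse. We abbreviate pure Nash equilibrium to $\PNE$.

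The \emph{public goods game} is the additive game
\[
u(s_i,x)=f(s_i+\Sigma x)-\mathbf c\,s_i,
\]
where $f'>0$, $f''<0$, $f'(\delta)=\mathbf c$ for some $\delta>0$, and $\mathbf S$ is an interval containing $[0,\delta]$. Let $\PNE_\g^+$ be the set of its $\PNE$ in which $d_i>d_j$ implies $\Pi_i\ge\Pi_j$. Goyal asked whether $\PNE^+_\g$ is always nonempty. Since one badly placed pair is enough to spoil this property, we also ask the question for populations.

\medskip\noindent
\textbf{Goyal's Problem in distribution}: \textit{On a typical network, how large a degree advantage makes a group of players better off, whichever equilibrium is played?}

\medskip
A \emph{degree group} is the set of all players whose degrees lie in a given set.

\begin{theorem}\label{main}
For all $\eps>0$ and $R\ge1$ there is a constant $C$ such that, under \eqref{A}, almost every network has the following property. Let $L$ and $H$ be degree groups with at least $\eps n$ players each, such that every degree in $H$ exceeds every degree in $L$ by at least $C\sqrt d$. Then in every $\PNE$ of every admissible game, and for every $t\in\mathbb R$,
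\begin{equation}\label{dom}
\frac{|\{i\in H:\Pi_i>t\}|}{|H|}\ \ge\ \frac{|\{i\in L:\Pi_i>t\}|}{|L|}-\eps .
\end{equation}
If the best reply is single-valued and nondecreasing in the list, then \eqref{dom} also holds with $s_i$ in place of $\Pi_i$. If it is single-valued and nonincreasing, then \eqref{dom} holds with $-s_i$.
\end{theorem}

The game and the equilibrium may both be chosen after the network is seen. This is possible because the theorem follows from a statement about all profiles.

A set $U$ of lists is \emph{increasing} if $x\in U$ and $x'\ge x$ imply $x'\in U$. It is a \emph{threshold set} if $U=\{x:\Sigma x\in T\}$ for an upward closed $T\subseteq\mathbb R$. An increasing set is \emph{admissible} if it is a threshold set or the degree sequence is sparse. Given $s$, let $\pi_k(U)$ be the share of the players of degree $k$ for whom $x_i(s)\in U$. Let $\mu^m$ be the law of the list formed by $m$ independent draws, each of which picks $s_j$ with probability $d_j/M$. For $m\le0$ this is the zero list. Thus $\mu^m$ describes what a player of degree $m$ would expect if she knew nothing about her position.

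\begin{theorem}\label{sandwich}
For all $\eps>0$ and $R\ge1$ there is a constant $C$ such that, under \eqref{A} and with $w=\lceil C\sqrt d\,\rceil$, almost every network has the following property. For every $s\in\mathbb R_+^n$ there are numbers $e_k\ge0$ with $\sum_kp_ke_k\le\eps$ such that
\begin{equation}\label{sand}
\mu^{k-w}(U)-e_k\ \le\ \pi_k(U)\ \le\ \mu^{k+w}(U)+e_k
\end{equation}
for every degree $k$ that occurs and every admissible set $U$.
\end{theorem}

The next result shows that $\sqrt d$ cannot be replaced by a smaller order in either theorem.

\begin{theorem}\label{sharp}
For every $C>0$ there is $\eps>0$ such that the following holds for all large $k$. Let half of the players have degree $k$ and half have degree $k'=k+\lceil C\sqrt k\,\rceil$, and call these groups $L$ and $H$. There is an additive game with four actions, depending only on $k$ and $k'$, which on almost every network has a strict $\PNE$ that violates \eqref{dom}.
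\end{theorem}

Finally we return to comparisons between individual players in the public goods game. A $\PNE$ of this game is \emph{specialized} if all efforts are $0$ or $\delta$. Every network has one, and all equilibria that are stable in the sense of Bramoull\'e and Kranton (2007) are of this kind.

\begin{theorem}\label{pairs}
Consider the public goods game.
\begin{itemize}
\item[(a)] For all $\gamma\in(0,1)$ and $R\ge1$ there is $d_0$ such that, under \eqref{A} and for $d\ge d_0$, almost every network has the following property. In every specialized $\PNE$, at most $\gamma n^2$ pairs $(i,j)$ satisfy both $d_i\ge d_j+\gamma d$ and $\Pi_i\le\Pi_j$.
\item[(b)] Suppose that the degree distribution converges, that $\frac1n\sum_id_i^2$ is bounded, and that two degrees $k'>k\ge2$ have positive limiting shares. Then there is $\gamma>0$ such that, on almost every network, every $\PNE$ has at least $\gamma n^2$ pairs with $d_i=k'$, $d_j=k$ and $\Pi_i<\Pi_j$. In particular $\PNE_\g^+$ is empty.
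\end{itemize}
\end{theorem}

\section{Preliminaries}
\label{prelim}

Give player $i$ a set of $d_i$ \emph{stubs} in a fixed order, and match all $M$ stubs in pairs uniformly at random. Conditioned on producing a simple graph, this \emph{pairing} produces the uniform network $\g$. We use two known results about it.

\begin{theorem}[McKay (1985)]\label{mckay}
Let $\Delta=\max_id_i$ and $\lambda=\sum_id_i(d_i-1)/(2M)$. If $\Delta^2=o(M)$, the pairing is simple with probability $\exp(-\lambda-\lambda^2+O(\Delta^4/M))$.
\end{theorem}

Since $\lambda\le\Delta$, this probability is $e^{-o(n)}$ under \eqref{A}.

\begin{theorem}[van der Hofstad (2024), Chapter 4]\label{local}
Suppose that $p_k\to p_k^*$ for all $k$ and that $\frac1n\sum_id_i^2$ is bounded. Consider the random rooted tree with independent degrees, in which the root has degree $k$ with probability $p_k^*$ and every other node has degree $k$ with probability proportional to $kp_k^*$. For each fixed radius, the share of players whose ball in $\g$ is isomorphic to a given rooted graph converges in probability to the corresponding probability for this tree.
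\end{theorem}

We also use four standard facts (van der Vaart and Wellner (1996), Massart (1990)).
\begin{itemize}
\item \emph{Hoeffding}: a sum of at most $n$ independent indicators exceeds its mean by $\eps n$ with probability at most $e^{-2\eps^2n}$.
\item \emph{Bernstein}: a binomial variable with variance at most $V$ differs from its mean by more than $t$ with probability at most $2\exp(-t^2/(2V+2t/3))$.
\item \emph{Dvoretzky--Kiefer--Wolfowitz}: the empirical distribution function of $m$ independent draws differs somewhere from the true one by more than $t$ with probability at most $2e^{-2mt^2}$.
\item \emph{Sauer}: half-spaces cut out at most $(m+1)^{B+1}$ subsets of a set of $m$ points in $\mathbb R^B$.
\end{itemize}
Until the end of Section~\ref{positive} we assume \eqref{A} and take $n$ large. By the Cauchy--Schwarz inequality, every set $W$ of players satisfies
\begin{equation}\label{cs}
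\sum_{i\in W}d_i\le yM\quad\Longrightarrow\quad|W|\le\sqrt{Ry}\;n .
\end{equation}

\subsection*{From the pairing to independent draws}

Fix a coloring of the stubs with $B$ colors, and let $m_\alpha$ be the number of stubs of color $\alpha$. Let $\omega$ assign to each stub the color of its partner. Write $P$ for the law of $\omega$ under the pairing. Write $Q$ for the law under which the coordinates of $\omega$ are independent and equal to $\alpha$ with probability $m_\alpha/M$.

\begin{lemma}\label{decouple}
Every event $E$ satisfies $P(E)\le(M+1)^{2B^2}\sqrt{Q(E)}$. Hence, if $B=O(d^{3/5})$, the probability of $E$ given that the pairing is simple is at most $e^{o(n)}\sqrt{Q(E)}$, uniformly in the coloring and in $E$.
\end{lemma}

\begin{proof}
Discard unused colors. Suppose that $P(\omega)>0$, and let $t_{\alpha\beta}$ count the stubs of color $\alpha$ to which $\omega$ assigns $\beta$. The matrix $t$ is symmetric with even diagonal. Exactly $\prod_{\alpha<\beta}t_{\alpha\beta}!\prod_\alpha(t_{\alpha\alpha}-1)!!$ of the $(M-1)!!$ pairings produce $\omega$. For even $r\ge2$ we have $(r-1)!\le((r-1)!!)^2\le r!$. Therefore
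\[
P(\omega)^2\le\frac M{M!}\prod_{\alpha,\beta}t_{\alpha\beta}!,
\qquad\text{while}\qquad
Q(\omega)=\prod_\alpha\Big(\frac{m_\alpha}M\Big)^{m_\alpha}.
\]
A given matrix $t$ comes from $\prod_\alpha m_\alpha!/\prod_{\alpha,\beta}t_{\alpha\beta}!$ maps $\omega$. Their total contribution to $\sum_\omega P(\omega)^2/Q(\omega)$ is thus at most
\[
M\Big[\frac{M!}{\prod_\alpha m_\alpha!}\prod_\alpha\Big(\frac{m_\alpha}M\Big)^{m_\alpha}\Big]^{-1}\le M(M+1)^B,
\]
because the bracket is the largest probability of a multinomial law with at most $(M+1)^B$ outcomes. There are at most $(M+1)^{B^2}$ matrices, so the whole sum is at most $(M+1)^{4B^2}$. The Cauchy--Schwarz inequality gives the first claim. The second follows from Theorem~\ref{mckay} and $B^2\log(M+1)=o(n)$.
\end{proof}

\subsection*{Constants and blocks}

Fix $\eps\in(0,1)$ and put $\eps_l=\eps/(2l^2)$, so that $\sum_{l\ge1}\eps_l<\eps$. Choose an integer $a\ge1$ and a number $K\ge2$ such that
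\begin{equation}\label{aK}
5\sqrt R\sum_{j\ge a}j2^{-j/2}\le\frac{\eps^2}2,
\qquad
2^{l+1}e^{-K2^{l/2}/48}\le e^{-6l/\eps_l}\quad\text{for all }l\ge1 .
\end{equation}
Let $z=\lceil80K2^a/\eps\rceil$. These three constants depend only on $\eps$ and $R$. Let $h$ be the least integer with $2^h\ge z$ and $2^{10h}\ge d/\eps$, and put
\[
D=2^{10h},\qquad v=z\sqrt D .
\]
Then $h>a$ and $2v\le D\le(2z)^{10}d$. In particular
\begin{equation}\label{gap}
2v\le64z^6\sqrt d .
\end{equation}
Write $J_j=(2^{-j-1},2^{-j}]$. We partition $(0,1]$ into intervals $(b,b']$, called \emph{blocks}.
\begin{itemize}
\item The \emph{coarse} blocks cover $(2^{-h},1]$. One is $(2^{-a},1]$. The others come from cutting each $J_j$ with $a\le j<h$ into intervals of length $2^{-4j}$.
\item The \emph{fine} blocks cover $(0,2^{-h}]$. One is $(0,2^{-11h}]$. The others come from cutting each $J_j$ with $h\le j<11h$ into $2^{5h}$ equal intervals.
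\end{itemize}
From now on $B$ is the number of blocks, so $B=O(\sqrt D\log D)$. Each $J_j$ with $a\le j<11h$ contains at most $2^{5j}$ blocks.

An ordering of the players orders the stubs, player by player. The $r$th stub then has \emph{position} $r/M$. Given a partition of $(0,1]$ into intervals, we color each stub by the interval containing its position. The blocks are chosen so that the $n!$ orderings give few colorings.

\begin{lemma}\label{count}
As the ordering varies, a partition into $m$ intervals gives at most $(M+1)^mm^n$ colorings. The partition into blocks gives at most $(M+1)^Be^{\eps^2n/2}$.
\end{lemma}

\begin{proof}
Record the last stub of each color, if there is one, and the color of the last stub of each player. This determines the coloring, since any other stub has the color of the next stub of the same player. The first bound follows.

For the second, let $a\le j\le11h$, and read $J_{11h}$ as the block $(0,2^{-11h}]$. By \eqref{cs}, at most $n_j=\sqrt R\,2^{-j/2}n\le n$ players have their last stub in $J_j$. These players and their blocks can be chosen in at most
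\[
(en/n_j)^{n_j}\,2^{5jn_j}\le e^{5jn_j}
\]
ways. Multiply over $j$ and use \eqref{aK}.
\end{proof}

\subsection*{Envelopes}

Let $X$ be a finite multiset in $(0,1]$. Put $F_X(y)=|X\cap(0,y]|$, and let $\kappa(X)\in\mathbb Z^B$ be the vector of its block counts. For $y$ in the block $(b,b']$ define
\begin{align*}
F^-_{\kappa(X)}(y)&=F_X(b),\qquad F^+_{\kappa(X)}(y)=F_X(b')&&\text{if the block is fine},\\
F^\pm_{\kappa(X)}(y)&=F_X(b)+|X|(y-b)\pm vy/4&&\text{if the block is coarse}.
\end{align*}
For each $y$ these are affine functions of $\kappa(X)$.

The dyadic intervals of \emph{level} $l$ are the intervals $((r-1)2^{-l},r2^{-l}]$ with $1\le r\le2^l$. For $|X|\le2D$, call $X$ \emph{smooth at level $l$} if each such interval $I$ satisfies
\[
\big|\,|X\cap I|-|X|2^{-l}\big|\le K\sqrt D\,2^{-l/4}.
\]
Call $X$ \emph{smooth} if it is smooth at all levels $1,\dots,6h$.

\begin{lemma}\label{smooth}
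(i) If $X$ is smooth, then $F^-_{\kappa(X)}\le F_X\le F^+_{\kappa(X)}$.

(ii) Let $X$ consist of at most $2D$ independent points, uniform either on $(0,1]$ or on the grid $\{1/M,\dots,1\}$. For $1\le l\le6h$, it fails to be smooth at level $l$ with probability at most $e^{-6l/\eps_l}$. In particular it is smooth with probability at least $1-\eps$.
\end{lemma}

\begin{proof}
(i) The claim is clear on fine blocks. Call $\big||X\cap I|-|X|\,|I|\big|$ the \emph{error} of an interval $I$. Let $I$ be an initial part of a dyadic interval of level $l_0\le4h$. Then $I$ is a disjoint union of at most one dyadic interval of each level $l_0,\dots,6h$ and a part of one interval of level $6h$. The error of this last part is at most $2D2^{-6h}+K\sqrt D\,2^{-3h/2}\le3K\sqrt D\,2^{-h}$. Since $\sum_{l\ge0}2^{-l/4}<7$, the error of $I$ is at most $10K\sqrt D\,2^{-l_0/4}$.

Now let $y$ lie in a coarse block $(b,b']$. If this block lies in $J_j$ with $j\ge a$, take $l_0=4j$. The error of $(b,y]$ is then at most $10K\sqrt D\,2^{-j}\le20K\sqrt D\,y$. If $b=2^{-a}$, apply the bound with $l_0=0$ to $(0,y]$ and to $(0,b]$. The error of $(b,y]$ is then at most $20K\sqrt D\le20K2^a\sqrt D\,y$. In both cases it is at most $vy/4$.

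(ii) The count in a dyadic interval of level $l$ is binomial. Its mean is within $2D/M\le1$ of $|X|2^{-l}$, and its variance is at most $3D2^{-l}$. Let $t=K\sqrt D\,2^{-l/4}$. As $l\le6h$, we have $t\ge K2^{l/2}\ge2$. By Bernstein's inequality with deviation $t/2$, the error exceeds $t$ with probability at most
\[
2\exp\Big(-\frac{t^2}{24D2^{-l}+4t/3}\Big)\le2e^{-K2^{l/2}/48}.
\]
Sum over the $2^l$ intervals and use \eqref{aK}. Finally, $e^{-6l/\eps_l}\le\eps_l$.
\end{proof}

The last lemma shows that $2v$ extra points make up for knowing only the block counts.

\begin{lemma}\label{couple}
Let $0\le m\le D$. One can couple a sample $X$ of $m$ independent uniform points of $(0,1]$ with a sample $Y$ of $m+2v$ such points so that, with probability at least $1-5\eps$,
\[
F^+_{\kappa(X)}\le F_Y\qquad\text{and}\qquad F_X\le F^-_{\kappa(Y)} .
\]
\end{lemma}

\begin{proof}
Let $\eta=1/\sqrt D$. Split $Y$ into a sample $Y'$ of $m+v$ points and a sample $Z$ of $v$ points. If at least $m$ points of $Y'$ lie in $(0,1-\eta]$, form $X$ by dividing the first $m$ of them, in the order drawn, by $1-\eta$. Otherwise let $X$ be a fresh sample. Then $X$ has the required law.

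Each of the following five conditions fails with probability at most $\eps$.
\begin{enumerate}
\item At least $m$ points of $Y'$ lie in $(0,1-\eta]$. The expected number outside is at most $2D\eta=2v/z$, so Markov's inequality applies.
\item $X$ has no point in $(0,2^{-11h}]$. The expected number there is at most $2^{-h}$.
\item $F_Z(y)\ge vy/2$ for all $y>2^{-h}$. By the Dvoretzky--Kiefer--Wolfowitz inequality with $t=2^{-h-1}$, this fails with probability at most $2e^{-z}$.
\item $X$ is smooth, by Lemma~\ref{smooth}(ii).
\item $Y$ is smooth, by the same lemma.
\end{enumerate}
Assume all five. Then $(1-\eta)X\subseteq Y'$. Let $y$ lie in the block $(b,b']$.
\begin{itemize}
\item \textbf{Case 1}: the block is coarse. Then $F_Y(y)\ge F_X(y)+vy/2$. Upper and lower envelopes differ by $vy/2$, so Lemma~\ref{smooth}(i) gives $F^+_{\kappa(X)}(y)\le F_X(y)+vy/2$ and $F^-_{\kappa(Y)}(y)\ge F_Y(y)-vy/2$. Both claims follow.
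\item \textbf{Case 2}: the block is fine. A point $\xi\le b'$ of $X$ lies in some $J_j$ with $h\le j<11h$. Its block has length $\eta2^{-j-1}<\eta\xi$, so $(1-\eta)\xi$ lies in an earlier block. Hence $F_X(b')\le F_Y(b)$, which again gives both claims.
\end{itemize}
This covers every $y\in(0,1]$.
\end{proof}

\section{A Positive Answer}
\label{positive}

\begin{proof}[Proof of Theorem~\ref{sandwich}]
We use the constants of Section~\ref{prelim} and prove \eqref{sand} with $2v$ in place of $w$ and with $\sum_kp_ke_k\le9\eps$. This suffices, by \eqref{gap}, because $\eps$ is arbitrary and $\mu^m(U)$ is nondecreasing in $m$.

Probabilities refer to the pairing conditioned to be simple. Given an ordering of the players, let $X_i$ be the set of positions of the partners of $i$'s stubs. For a fixed coloring by intervals, the counts of $X_i$ in these intervals are functions of $\omega$. Under $Q$ they are independent across players and distributed as the counts of $d_i$ independent uniform grid points.

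\medskip\noindent
\textbf{Step 1: in every ordering, most players are smooth.}
Fix $1\le l\le6h$ and a coloring by the dyadic intervals of level $l$. There are at most $D^{3/5}$ colors. Let $E$ be the event that $X_i$ fails to be smooth at level $l$ for at least $\eps_ln$ players of degree at most $D$. Lemma~\ref{smooth}(ii) gives $Q(E)\le2^ne^{-6ln}$. By Lemmas~\ref{decouple} and~\ref{count}, the probability that $E$ occurs for some $l$ and some ordering is at most
\[
\sum_{l=1}^{6h}2^{ln}\,2^{n/2}e^{-3ln+o(n)}\le\sum_{l\ge1}e^{-ln}\longrightarrow0 .
\]
Let $r_k$ be the share of the players of degree $k$ whose $X_i$ is not smooth. With probability tending to $1$, every ordering satisfies
\begin{equation}\label{rk}
\sum_{k\le D}p_kr_k\le\eps .
\end{equation}

\noindent
\textbf{Step 2: in every ordering, the block counts have nearly the law of an independent sample.}
In the sparse case let $\mathcal A$ be the family of all subsets of $\{0,\dots,D\}^B$. Otherwise let it be the family of subsets cut out by open or closed half-spaces. In both cases $\mathcal A$ is closed under complements, and
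\begin{equation}\label{family}
D\log|\mathcal A|=o(n).
\end{equation}
Indeed, in the sparse case the left side is at most $\exp(O(\sqrt D\log^2D))=n^{o(1)}$. In the other case it is $O(DB^2\log D)=O(D^2\log^3D)=O(n/\log n)$, by Sauer's bound and \eqref{A}.

For $k\le D$ let $\hat\nu_k$ be the empirical law of $\kappa(X_i)$ among the players of degree $k$. Let $\nu_k$ be the law of $\kappa(X)$ for $k$ independent uniform points of $(0,1]$. Put
\[
\tau_k=\max_{A\in\mathcal A}|\hat\nu_k(A)-\nu_k(A)| .
\]
We claim that, with probability tending to $1$, every ordering satisfies
\begin{equation}\label{tk}
\sum_{k\le D}p_k\tau_k\le2\eps .
\end{equation}
If \eqref{tk} fails, there are $A_1,\dots,A_D\in\mathcal A$ with
\[
\sum_{i:\,d_i\le D}\Big(\mathbf 1\{\kappa(X_i)\in A_{d_i}\}-\nu_{d_i}(A_{d_i})\Big)>2\eps n .
\]
Fix these sets and the coloring by blocks. Rounding a uniform point up to the grid changes its block with probability at most $B/M$. So under $Q$ each summand has mean at most $DB/M=o(1)$, and Hoeffding's inequality bounds the $Q$-probability of the displayed event by $e^{-2\eps^2n}$. By Lemma~\ref{decouple} its actual probability is at most $e^{-\eps^2n+o(n)}$. By Lemma~\ref{count} and \eqref{family}, the coloring and the sets can be chosen in at most $e^{\eps^2n/2+o(n)}$ ways. The claim follows.

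\medskip\noindent
\textbf{Step 3: from positions to actions.}
Fix a pairing for which \eqref{rk} and \eqref{tk} hold in every ordering. Given $s$, order the players by nonincreasing action. For $y\in(0,1]$ let $q(y)$ be the action of the owner of stub number $\lceil yM\rceil$. The function $q$ is nonnegative and nonincreasing. Write $q(X)$ for the list of its values on $X$. Then $q(X_i)=x_i(s)$, and $q(X)$ has law $\mu^m$ when $X$ consists of $m$ independent uniform points.

For every admissible $U$ we define an upward closed family $\mathcal U$ of real functions on $(0,1]$ such that
\begin{equation}\label{ext}
F_X\in\mathcal U\quad\Longleftrightarrow\quad q(X)\in U ,
\end{equation}
and such that the sets $A^\pm=\{\kappa\in\{0,\dots,D\}^B:F^\pm_\kappa\in\mathcal U\}$ belong to $\mathcal A$.
\begin{itemize}
\item \textbf{Case 1}: the degree sequence is sparse. Let $\mathcal U$ consist of the functions $F$ with $F\ge F_{X'}$ for some $X'$ satisfying $q(X')\in U$. If $F_X\ge F_{X'}$, then $|X|\ge|X'|$ and the $r$th smallest point of $X$ is at most that of $X'$ for each $r\le|X'|$. Hence $q(X)\ge q(X')$, which gives \eqref{ext}. Here $\mathcal A$ contains all subsets.
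\item \textbf{Case 2}: it is not sparse, so $U=\{x:\Sigma x\in T\}$. Let $\sigma$ be the nonnegative measure on the grid with $\sigma([y,1])=q(y)$ for all $y$. Then $\Sigma q(X)=\int F_X\,d\sigma$. So $\mathcal U=\{F:\int F\,d\sigma\in T\}$ satisfies \eqref{ext}. Since $\int F^\pm_\kappa\,d\sigma$ is affine in $\kappa$, the sets $A^\pm$ are cut out by half-spaces.
\end{itemize}

\noindent
\textbf{Step 4: the two bounds.}
Put $e_k=r_k+\tau_k+5\eps$ for $k\le D$ and $e_k=1$ for $k>D$. The share of players of degree above $D$ is at most $d/D\le\eps$. Thus $\sum_kp_ke_k\le9\eps$, and \eqref{sand} is trivial for $k>D$.

Let $k\le D$. For smooth $X_i$, Lemma~\ref{smooth}(i) and \eqref{ext} give
\[
\kappa(X_i)\in A^-\ \Longrightarrow\ x_i(s)\in U\ \Longrightarrow\ \kappa(X_i)\in A^+ .
\]
Consequently
\[
\nu_k(A^-)-r_k-\tau_k\ \le\ \pi_k(U)\ \le\ \nu_k(A^+)+r_k+\tau_k .
\]
Lemma~\ref{couple} with $m=k$ gives $\nu_k(A^+)\le\mu^{k+2v}(U)+5\eps$. This proves the upper bound. If $k\ge2v$, the same lemma with $m=k-2v$ gives $\mu^{k-2v}(U)\le\nu_k(A^-)+5\eps$, which proves the lower bound. If $k<2v$, the lower bound holds because every list dominates the zero list.
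\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Theorem~\ref{sandwich} with $\eps^2$ in place of $\eps$. Let $C_1$ be its constant and take $C=2C_1+2$, so that $C\sqrt d\ge2w$. Let $k_0$ be the largest degree in $L$. For every admissible $U$,
\begin{align*}
\pi_k(U)&\le\mu^{k_0+w}(U)+e_k&&\text{for the degrees $k$ in $L$},\\
\pi_k(U)&\ge\mu^{k_0+w}(U)-e_k&&\text{for the degrees $k$ in $H$}.
\end{align*}
Average over each group. The share of $L$ with list in $U$ exceeds the corresponding share of $H$ by at most $\eps^{-1}\sum_kp_ke_k\le\eps$.

In a $\PNE$ we have $\Pi_i=V(x_i(s))$, where $V(x)=\sup_{s'\in\mathbf S}u(s',x)$. This function is nondecreasing, and in an additive game it is a nondecreasing function of $\Sigma x$. So $U=\{x:V(x)>t\}$ is admissible, and \eqref{dom} follows. For the statements on actions, replace $V$ by the best reply or its negative.
\end{proof}

For the rest of the paper, recall from Bramoull\'e and Kranton (2007) that $s$ is a $\PNE$ of the public goods game exactly when, for every $i$,
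\begin{equation}\label{eq}
s_i+\Sigma x_i(s)\ge\delta,\quad\text{with equality if }s_i>0 .
\end{equation}
The equilibrium payoff is a strictly increasing function of $\Sigma x_i(s)$.

\medskip
\begin{proof}[Proof of Theorem~\ref{pairs}(a)]
Let $\Lambda=512/\gamma^4$ and $\eps=e^{-4\Lambda}/2\le\gamma/4$, and apply Theorem~\ref{sandwich}. Choose $d_0>R\Lambda/\eps^2$ so large that $w\le\gamma d/4$ whenever $d\ge d_0$. Take a specialized $\PNE$. Let $\beta$ be the share of stubs owned by contributors, and let $T_i$ be the number of contributing neighbors of $i$. Under $\mu^m$ this number has law $\Bin(m,\beta)$.

We first show that $\beta d>\Lambda$. By \eqref{cs}, at most $\sqrt{R\beta}\,n$ players contribute. By \eqref{eq}, all others have $T_i\ge1$. So \eqref{sand} and Jensen's inequality give
\[
1-\sqrt{R\beta}\le1-\sum_kp_k(1-\beta)^{k+w}+\eps\le1-(1-\beta)^{2d}+\eps .
\]
If $\beta d\le\Lambda$, then $\beta\le1/2$ and $(1-\beta)^{2d}\ge e^{-4\Lambda}=2\eps$. It would follow that $\eps\le\sqrt{R\Lambda/d}$, contrary to the choice of $d_0$.

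Now let $k+\gamma d\le k'\le4d/\gamma$ and $t=\beta(k+\gamma d/2)$. The means of $\Bin(k+w,\beta)$ and $\Bin(k'-w,\beta)$ lie below and above $t$, at distance at least $\beta\gamma d/4$. Their variances are at most $4\beta d/\gamma$. By Chebyshev's inequality and \eqref{sand}, at most a share $\gamma/8+e_k$ of the players of degree $k$ have $T_j>t$. Likewise at most a share $\gamma/8+e_{k'}$ of those of degree $k'$ have $T_i\le t$. Every pair that avoids both exceptions has $T_i>T_j$, and so $\Pi_i>\Pi_j$.

Summing over $k$ and $k'$ gives at most $(\gamma/4+2\eps)n^2$ exceptional pairs. At most $\gamma n^2/4$ further pairs have $d_i>4d/\gamma$. The total is at most $\gamma n^2$.
\end{proof}

\section{Two Examples}
\label{examples}

The first example exploits the fluctuations of order $\sqrt k$ in the composition of a neighborhood. Those who act are the players who happen to have more neighbors in $L$ than in $H$.

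\medskip
\begin{proof}[Proof of Theorem~\ref{sharp}]
Call a player \emph{marked} if more than half of her neighbors have degree $k$. Let $b_i=1$ if $i$ is marked and $b_i=0$ otherwise. Let $T_i$ be the number of marked neighbors of $i$.

\emph{The game.} For $m\in\{k,k'\}$ and $b\in\{0,1\}$ choose $a_{m,b}\in(b,b+1/k')$, so that the four numbers are linearly independent over $\mathbb Q$. These are the actions. A sum of actions then determines how often each one occurs in it. Let $E_{m,1}$ be the set of sums of $m$ actions, more than half of which have first index $k$. Let $E_{m,0}$ be the set of the other sums of $m$ actions. These four sets are finite, nonempty and disjoint. Define
\[
u(a_{m,b},x)=\Sigma x-\tfrac12\operatorname{dist}(\Sigma x,E_{m,b}),
\]
which is strictly increasing in $\Sigma x$. In the profile $s_i=a_{d_i,b_i}$ we have $\Sigma x_i(s)\in E_{d_i,b_i}$. So $s$ is a strict $\PNE$, and $T_i<\Pi_i<T_i+1$.

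\emph{The payoffs.} Apply Theorem~\ref{local}. In the limiting tree, a node other than the root has degree $k$ with probability
\[
\rho=\frac k{k+k'}=\frac12-\frac C{4\sqrt k}+O(1/k).
\]
Let $W_m$ have law $\Bin(m-1,\rho)$. A child of the root that has degree $m$ is marked with probability $\Pr(W_m+1>m/2)$ if the root has degree $k$, and $\Pr(W_m>m/2)$ if the root has degree $k'$. Let $\zeta$ and $\zeta'$ be the averages of these two probabilities over $m$. Given the degree of the root, its children are marked independently. So the empirical laws of $T_i$ on $L$ and $H$ converge in probability to $\Bin(k,\zeta)$ and $\Bin(k',\zeta')$.

Now let $k\to\infty$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put $y=C/2$. The variable $W_m$ has mean $m/2-C\sqrt k/4+O(1)$ and standard deviation $(1+o(1))\sqrt k/2$. Also, $\zeta-\zeta'$ is an average of the probabilities $\Pr(W_m=\lfloor m/2\rfloor)$. The central and local limit theorems give
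\[
\zeta'\to1-\Phi(y),\qquad\sqrt k\,(\zeta-\zeta')\to2\varphi(y).
\]
Therefore
\[
\frac{k\zeta-k'\zeta'}{\sqrt k}\longrightarrow\psi:=2\varphi(y)-2y(1-\Phi(y))=2\int_y^\infty(r-y)\varphi(r)\,dr>0 .
\]
For $t=\lceil k'\zeta'\rceil$ the central limit theorem now yields
\[
\Pr(\Bin(k',\zeta')\ge t)\to\frac12,\qquad
\Pr(\Bin(k,\zeta)\ge t)\to\Phi\bigg(\frac\psi{\sqrt{\Phi(y)(1-\Phi(y))}}\bigg)>\frac12 .
\]
Since $\Pi_i>t$ exactly when $T_i\ge t$, we may take $\eps$ to be half the difference of these limits.
\end{proof}

These degree sequences satisfy \eqref{A} with $R=2$ when $k$ and $n$ are large. So the constant in Theorem~\ref{main} must tend to infinity as $\eps\to0$.

The second example is a local obstruction in the spirit of the tree of Kakhbod and Teneketzis (2010). Their tree uses an increasing chain of degrees, while this one needs only two. We use their observation that $s_j<s_i$ implies $\Pi_j>\Pi_i$ in a $\PNE$.

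\medskip
\begin{proof}[Proof of Theorem~\ref{pairs}(b)]
Consider two tree patterns, where degrees refer to $\g$.
\begin{itemize}
\item \textbf{Pattern 1}: a player of degree $k'$ together with her neighbors, all of degree $k'$.
\item \textbf{Pattern 2}: a path $i_1,i_2,i_3,i_4$ with degrees $k,k,k',k$, together with all neighbors of these four players. Off the path, the neighbors of $i_1$ and $i_3$ have degree $k$, and those of $i_2$ and $i_4$ have degree $k'$.
\end{itemize}
Fix a $\PNE$ $s$ and a number $\theta$. Call a player \emph{exceptional} if she has degree $k$ and effort below $\theta$, or degree $k'$ and effort above $\theta$. We claim that a copy of Pattern 1 and a copy of Pattern 2 cannot both be free of exceptional players.

Suppose that they are. At the center of Pattern 1, \eqref{eq} gives $\delta\le(k'+1)\theta$, so $\theta>0$. Hence $i_1$ and $i_2$ contribute, and \eqref{eq} is an equality for both. The $k-1$ neighbors of $i_1$ other than $i_2$ thus supply the same total as the $k-1$ neighbors of $i_2$ other than $i_1$. The former supply at least $\theta$ each and the latter at most $\theta$ each. So all supply exactly $\theta$, and in particular $s_{i_3}=\theta>0$. At $i_4$, \eqref{eq} gives $s_{i_4}\ge\delta-k\theta$. Equality at $i_3$ then gives the contradiction
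\[
\delta=s_{i_3}+\Sigma x_{i_3}(s)\ge\theta+(\delta-k\theta)+(k'-1)\theta=\delta+(k'-k)\theta>\delta .
\]

By Theorem~\ref{local}, almost every network contains linearly many copies of each pattern. All players in a copy have degree at most $k'$, so a copy meets boundedly many others. Hence, for some $\alpha>0$, almost every network contains more than $2\alpha n$ disjoint copies of each pattern. By the claim, on such a network every $\PNE$ has more than $2\alpha n$ exceptional players, for every $\theta$.

Let $\theta$ be the $\lceil\alpha n\rceil$th smallest effort among the players of degree $k$. Fewer than $\alpha n$ of them are exceptional. So at least $\alpha n$ players of degree $k'$ have effort above $\theta$. Each of these earns strictly less than each of the at least $\alpha n$ players of degree $k$ with effort at most $\theta$. Take $\gamma=\alpha^2$.
\end{proof}

\section{Conclusion/Discussion}
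\label{conclusion}

Theorem~\ref{pairs}(b) answers the question left open by Kakhbod and Teneketzis for typical networks. If the degrees have bounded second moment and a limiting distribution on $\{2,3,\dots\}$ that is not a point mass, then $\PNE_\g^+$ is almost always empty. The intuition behind Goyal's question is nevertheless correct in distribution. Under \eqref{A}, a degree advantage of order $\sqrt d$ secures approximate stochastic dominance in every pure equilibrium of every admissible game.

These results have three limitations.
\begin{itemize}
\item[(i)] The constants are large, and Theorem~\ref{main} is informative only when degrees are spread over more than $C\sqrt d$. The uniform model also does not build in clustering or homophily.
\item[(ii)] The constant in Theorem~\ref{sandwich} must depend on $R$. Let half of the players have degree $1$, a quarter degree $k$ and a quarter degree $2k$. Let the leaves attached to players of degree $k$ choose $1$, and let everyone else choose $0$. By Theorem~\ref{local}, for large $k$ a share close to $1-e^{-2/3}$ of the players of degree $k$ have a nonzero list. No player of degree $2k$ has one.
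\item[(iii)] The game in Theorem~\ref{sharp} is constructed for the purpose. We do not know whether the public goods game alone requires a gap of order $\sqrt d$. Nor do we know how far the bound $d\le(\log n)^{3/2}$ can be relaxed for games that are not additive.
\end{itemize}

\section*{References}
{\setlength{\parindent}{0pt}\setlength{\parskip}{6pt}

Backhausz, \'A. and B. Szegedy (2018), ``On Large Girth Regular Graphs and Random Processes on Trees'', \textit{Random Structures \& Algorithms} 53, 389--416; arXiv:1406.4420.

Bordenave, C. and P. Caputo (2015), ``Large Deviations of Empirical Neighborhood Distribution in Sparse Random Graphs'', \textit{Probability Theory and Related Fields} 163, 149--222.

Bramoull\'e, Y. and R. Kranton (2007), ``Public Goods in Networks'', \textit{Journal of Economic Theory} 135, 478--494.

Feri, F. and P. Pin (2020), ``Externalities Aggregation in Network Games'', \textit{International Economic Review} 61(4).

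Galeotti, A., S. Goyal, M. O. Jackson, F. Vega-Redondo and L. Yariv (2010), ``Network Games'', \textit{Review of Economic Studies} 77, 218--244.

Goyal, S. (2007), \textit{Connections: An Introduction to the Economics of Networks}, Princeton University Press.

van der Hofstad, R. (2024), \textit{Random Graphs and Complex Networks}, Volume 2, Cambridge University Press.

Kakhbod, A. and D. Teneketzis (2010), ``Games on Social Networks: On a Problem Posed by Goyal'', arXiv:1001.3896.

Massart, P. (1990), ``The Tight Constant in the Dvoretzky--Kiefer--Wolfowitz Inequality'', \textit{Annals of Probability} 18, 1269--1283.

McKay, B. D. (1985), ``Asymptotics for Symmetric 0-1 Matrices with Prescribed Row Sums'', \textit{Ars Combinatoria} 19A, 15--25.

Neuman, E. and S. Tuschmann (2026), ``Stochastic Games on Large Sparse Graphs'', arXiv:2602.15557.

Parise, F. and A. Ozdaglar (2023), ``Graphon Games: A Statistical Framework for Network Games and Interventions'', \textit{Econometrica} 91, 191--225.

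van der Vaart, A. W. and J. A. Wellner (1996), \textit{Weak Convergence and Empirical Processes}, Springer.
\par}

\end{document}
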